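\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumitem}
\usepackage[margin=2.3cm,nohead]{geometry}
\usepackage{algorithm,float}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*), align=left}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{The optimal linear rate of splitting methods with a prescribed number of inertial steps for variational inclusion problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
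\maketitle

\begin{abstract}
In this paper, we determine how fast a splitting method with constant parameters and $\ell$ inertial steps can solve a strongly monotone variational inclusion with condition number $\kappa$. The operators may be nonlinear, and their asymmetry is measured by an angle $\varphi\in(0,\pi/2)$. For all $\ell$ and $\kappa$, and up to factors depending only on $\varphi$, the optimal number of iterations per digit of accuracy is $\kappa^{K/(K+F)}$. Here $K$ and $F$ are elliptic integrals whose modulus is fixed by $\varphi$ and $\ell/\log\kappa$. For large $\kappa$ this number is of order $\kappa\tan^{2\ell}(\varphi/2)$. Thus inertial steps are worth a factor $\cot^2(\varphi/2)$ each, but no fixed number of them improves the exponent of $\kappa$. The gain saturates only at $\ell\sim\log\kappa\,\log\log\kappa/(2\pi(\pi-\varphi))$. The rate is attained globally by an explicit forward--backward method with two extrapolated points. The lower bound holds for every stationary method with one forward evaluation per iteration, and also for inertial projection--contraction and Tseng methods with a constant stepsize.
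\end{abstract}

\section{Introduction}

Let $\HH$ be a real Hilbert space of dimension at least two. Given a maximal monotone operator $A\colon\HH\to2^{\HH}$ and a monotone $L$-Lipschitz operator $B\colon\HH\to\HH$, the \emph{variational inclusion problem} asks for a point $x^*$ with
\begin{equation}\label{VIP}
\mathbf 0\in A(x^*)+B(x^*).
\end{equation}
We study the case where $A$ is $\nu$-strongly monotone, and we write $\kappa=L/\nu$ and $J^A_\lambda=(I+\lambda A)^{-1}$.

The forward--backward method \cite{LM} moves from a point $w_n$ to $y_n=J^A_\lambda(w_n-\lambda B(w_n))$. The projection--contraction method \cite{He,ZW} corrects this step and moves to
\begin{equation}\label{PCM}
u_n=w_n-\gamma\eta_nd_n,\qquad d_n=w_n-y_n-\lambda\big(B(w_n)-B(y_n)\big),\qquad \eta_n=\frac{\ip{w_n-y_n}{d_n}}{\|d_n\|^2},
\end{equation}
where $\gamma\in(0,2)$, and $u_n=w_n$ if $d_n=0$. Replacing $\gamma\eta_n$ by $1$ gives Tseng's method \cite{Tseng}.

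Since the work of Polyak \cite{Polyak}, inertial terms have been added to such methods in order to speed them up, and many recent schemes use more than one \cite{LFP,CG,PL,IS}. Uddin, Alshahrani and Ansari \cite{UAA} combine \eqref{PCM} with two separately tuned extrapolations:
\begin{equation}\label{UAA}
z_n=x_n+\beta(x_n-x_{n-1}),\qquad w_n=x_n+\theta(x_n-x_{n-1}),\qquad x_{n+1}=(1-\alpha)z_n+\alpha u_n .
\end{equation}
For $\beta=0$ they prove that the squared error decays with the factor $1-\alpha(1-\tau(1+\theta))$, where $\tau\in(0,1)$ does not depend on $\theta$. This guarantee is best when there is no inertia at all. So it leaves open the question that motivates such schemes: \emph{what is the best linear rate that $\ell$ inertial steps can give?}

The answer is known in two extreme cases. If $A$ is a subdifferential and $B$ is a gradient, one inertial step reduces the number of iterations per digit from order $\kappa$ to order $\sqrt\kappa$, and further steps do not improve this order \cite{Nesterov}. For arbitrary monotone operators, the order $\kappa$ cannot be improved at all \cite{Azizian}. Between these cases lie the operators whose Jacobians have numerical range in a sector $|\arg z|\le\varphi$. They include the $N$-cyclically monotone operators, with $\varphi=\pi/N$.

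For linear systems and unlimited memory, the best rate is given by the Green function of the spectral set \cite{ENV}; see \cite{SA,CEMMU} for recent uses of this principle. For a sector it gives the order $\kappa^{\pi/(2\pi-2\varphi)}$. Stationary methods with finite memory were analyzed by Niethammer and Varga \cite{NV}, and Manteuffel and Starke \cite{MS} computed their parameters numerically. Lower bounds for stationary methods on symmetric problems appear in \cite{ASS,UPS}. For nonlinear nonsymmetric problems, Azizian et al.\ \cite{Azizian} obtain local acceleration with one inertial step when the spectrum lies in an ellipse. Chen and Wei \cite{CW} and Lee, Ryu and Yun \cite{LRY} obtain global acceleration when the gradient part and the remainder of the operator can be evaluated separately. To our knowledge, the dependence of the optimal rate on $\ell$ has not been determined for any $\varphi\in(0,\pi/2)$, even for linear problems.

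Our contributions are the following.
\begin{enumerate}
\item We find the optimal rate for every $\ell$ and every $\kappa\ge2$ (Theorem~\ref{thm:main}). Let $K$ and $K'$ be the complete elliptic integrals of modulus $k$, and let $F$ be the incomplete integral of amplitude $\pi/2-\varphi$. Up to factors depending only on $\varphi$, the best stationary method with $\ell\ge1$ inertial steps needs
\begin{equation}\label{law}
T_\ell(\kappa)=\kappa^{K/(K+F)}\quad\text{iterations per digit, where $k$ solves}\quad \frac{K'}{K+F}=\frac{\pi\ell}{\log\kappa}.
\end{equation}
For fixed $\ell$ and $\kappa\to\infty$, we have $T_\ell(\kappa)\sim\kappa\tan^{2\ell}(\varphi/2)$.

\item We give an explicit algorithm that attains \eqref{law} from every starting point, for nonlinear $B$ and set-valued $A$ (Theorem~\ref{thm:upper}). Like \eqref{UAA}, it uses two different extrapolated points.

\item We prove the matching lower bound (Theorem~\ref{thm:lower}) through a Schwarz lemma for rational functions of bounded degree (Theorem~\ref{thm:schwarz}).

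\item We extend the lower bound to projection--contraction and Tseng methods with any number of inertial steps (Theorem~\ref{thm:pcm}). In particular, no choice of constant parameters with $\lambda\le1/L$ makes \eqref{UAA} better than order $\kappa$, however small the angle $\varphi>0$ is.
\end{enumerate}

The rest of the paper has five sections. Section~\ref{S:2} contains definitions and auxiliary lemmas. Section~\ref{S:3} presents the algorithm and its convergence, and Section~\ref{S:4} proves the lower bounds. Section~\ref{S:5} combines the two and gives examples. Section~\ref{S:6} concludes.

\section{Preliminaries}\label{S:2}

We fix $\varphi\in(0,\pi/2)$ and put
\[
\psi=\pi/2-\varphi,\qquad \Sigma=\{re^{it}: r\ge0,\ |t|\le\varphi\}.
\]
The letters $c$ and $C$ denote positive constants that depend only on $\varphi$ and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$. Standard facts on resolvents and Yosida approximations are taken from \cite{BC}.

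\begin{definition}\label{def:sect}
A linear map $D$ of a Euclidean space is \emph{$\varphi$-sectorial} if the numerical range of its complexification lies in $\Sigma$, that is,
\begin{equation}\label{sect}
\cos\varphi\,\big|\ip{Da}{b}-\ip{Db}{a}\big|\le\sin\varphi\,\big(\ip{Da}{a}+\ip{Db}{b}\big),\qquad\forall a,b .
\end{equation}
A Lipschitz operator $B\colon\HH\to\HH$ is \emph{$\varphi$-sectorial} if, for every $x\in\HH$ and every finite-dimensional subspace $E$, the Jacobian of the map $E\ni y\mapsto P_EB(x+y)$ is $\varphi$-sectorial almost everywhere. We also call a maximal monotone operator $\varphi$-sectorial if all its Yosida approximations are.
\end{definition}

For $B$ of class $C^1$ this says that every $B'(x)$ satisfies \eqref{sect}. The property is preserved when the graph of the operator is translated. Since \eqref{sect} is a convex condition on $D$, it is also preserved by mollification in finite dimensions.

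Recall that an operator is \emph{$N$-cyclically monotone} if $\sum_{j=1}^N\ip{v_j}{x_j-x_{j-1}}\ge0$ for all points $(x_j,v_j)$ of its graph, with $x_0=x_N$. The next lemma is essentially due to Baillon and Haddad \cite{BH} and Asplund \cite{Asplund}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item An $L$-Lipschitz $\varphi$-sectorial operator is $\vartheta$-cocoercive with $\vartheta=\cos^2\varphi/(2L)$.
\item Let $N\ge3$. An $N$-cyclically monotone operator that is Lipschitz on $\HH$, or maximal monotone, is $\pi/N$-sectorial. In particular, the subdifferential of a proper closed convex function is $\varphi$-sectorial for every $\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $D$ satisfy \eqref{sect} and $\|D\|\le L$. Then $D$ is monotone, so $\ip{Da}{b}+\ip{Db}{a}\le\ip{Da}{a}+\ip{Db}{b}$. Together with \eqref{sect}, this gives $\sqrt2\cos\varphi\ip{Da}{b}\le\ip{Da}{a}+L\|b\|^2$. The choice $b=\cos\varphi\,Da/(\sqrt2L)$ yields $\ip{Da}{a}\ge\vartheta\|Da\|^2$. Given $x$ and $y$, take $E$ containing $x-y$ and $B(x)-B(y)$, mollify, and apply this inequality to the mean of the Jacobian over the segment from $y$ to $x$.

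(ii) Yosida approximations inherit $N$-cyclic monotonicity, and so do the Jacobians $D$ in Definition~\ref{def:sect}. For $x_j=a\cos(2\pi j/N)\pm b\sin(2\pi j/N)$, the inequality $\sum_j\ip{Dx_j}{x_j-x_{j-1}}\ge0$ reads
\[
\big(1-\cos\tfrac{2\pi}N\big)\big(\ip{Da}{a}+\ip{Db}{b}\big)\pm\sin\tfrac{2\pi}N\,\big(\ip{Da}{b}-\ip{Db}{a}\big)\ge0 .
\]
This is \eqref{sect} with $\varphi=\pi/N$.
\end{proof}

\begin{definition}\label{def:method}
A \emph{stationary method with $\ell$ inertial steps} keeps a state $\mathbf x_n\in\HH^{\ell+1}$ whose first component is the iterate. It obtains $\mathbf x_{n+1}$ from $\mathbf x_n$ by a fixed finite sequence of real linear combinations, resolvents of $A$, and one evaluation of $B$. Its coefficients may depend on $\varphi$, $\nu$, $L$ and $\ell$. The method has \emph{factor} $\varrho<1$ on a class of problems if, for each problem of the class, there is a state $\mathbf x^*$ with first component $x^*$ such that $\limsup_n\|\mathbf x_n-\mathbf x^*\|^{1/n}\le\varrho$ for every $\mathbf x_0$.
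\end{definition}

The $\ell$ additional vectors may be the last $\ell$ differences of iterates, but they may also be past operator values or running averages.

We now define the function that governs the rate. For $k\in(0,1)$, let
\[
F=\int_0^\psi\frac{dt}{\sqrt{1-k^2\sin^2t}},\qquad K=K(k)=\int_0^{\pi/2}\frac{dt}{\sqrt{1-k^2\sin^2t}},\qquad K'=K\big(\sqrt{1-k^2}\big).
\]
Each $d>0$ equals $\pi K/K'$ for exactly one $k$. We set
\[
G(d)=\pi F/K',\qquad G(0)=0,\qquad G_\infty=2\log\cot(\varphi/2).
\]
We also use
\[
h(x)=\log\coth\frac{|x|}2,\qquad H_d(x)=\sum_{j\in\Z}h(x-jd),\qquad \Phi(H)=\arctan(\tan\psi\,\tanh H).
\]
The function $h$ is positive, even and integrable, and it is convex and decreasing on $(0,\infty)$. The function $\Phi$ is increasing and concave on $[0,\infty)$, with $\Phi(0)=0$ and $\Phi(\infty)=\psi$.

\begin{lemma}\label{lem:ell}
\begin{enumerate}
\item The function $G$ is continuous and increases to $G_\infty$. Moreover, $2\psi/\pi-G(d)/d\asymp e^{-\pi^2/d}$. In particular, $G(d)<d$.
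\item For all real $x$,
\[
\frac12\sum_{j\in\Z}\int_{-G(d)/2}^{G(d)/2}\sech(x-jd-y)\,dy=\Phi(H_d(x))\le\psi .
\]
Consequently, $\int_0^d\Phi(H_d(x))\,dx=\frac\pi2G(d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use standard properties of the Jacobi functions \cite[Chapter~XXII]{WW}.

(i) As $k$ increases to $1$, the integral $F$ increases to $\log\cot(\varphi/2)$ and $K'$ decreases to $\pi/2$. Next, $2\psi/\pi-G(d)/d=2\psi/\pi-F/K$ is positive, because the integrand is increasing in $t$. This difference tends to $2\psi/\pi$ as $k\to1$. As $k\to0$, it is asymptotic to $k^2\sin(2\psi)/(4\pi)$, and $k^2\sim16e^{-\pi K'/K}=16e^{-\pi^2/d}$.

(ii) With $u=2K'x/\pi$, we have
\[
\sum_{j\in\Z}\sech(x-jd)=\frac{2K'}\pi\dn u,\qquad \prod_{j\in\Z}\tanh^2\frac{x-jd}2=\frac{1-\dn u}{1+\dn u}.
\]
Indeed, all four functions are elliptic in $x$ with periods $d$ and $2\pi i$. In the first identity, both sides have the same simple poles and residues, and both change sign under $x\mapsto x+\pi i$. In the second, both sides have the same zeros and poles, and both equal $-1$ at $x=\pi i/2$. So Liouville's theorem gives both identities.

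The second identity says that $\tanh H_d(x)=\dn u$. By the first identity and the addition formula for $\dn$, the sum in (ii) equals
\[
\frac12\int_0^F\big(\dn(u+v)+\dn(u-v)\big)dv=\int_0^F\frac{\dn u\,\dn v\,dv}{\cn^2v+\dn^2u\,\sn^2v}=\int_0^\psi\frac{\dn u\,dt}{\cos^2t+\dn^2u\,\sin^2t}.
\]
The last integral is $\arctan(\tan\psi\,\dn u)$. The final assertion follows from $\int_\R\sech=\pi$.
\end{proof}

For $X\ge0$, put $\Gamma_0(X)=X$ and $\Gamma_n(X)=X+nG(X/n)$ for $n\ge1$. Lemma~\ref{lem:ell}(i) gives
\begin{equation}\label{Gamma}
\Gamma_n(X+Y)\ge\Gamma_n(X)+Y\quad(Y\ge0),\qquad \Gamma_{n+1}(X)\le\Gamma_n(X)+G_\infty .
\end{equation}
We define $T_\ell(\kappa)\in[1,\kappa]$ by
\begin{equation}\label{defT}
\Gamma_\ell\big(\log T_\ell(\kappa)\big)=\log\kappa .
\end{equation}
Thus $T_0(\kappa)=\kappa$. For $\ell\ge1$, the substitution $\log T_\ell(\kappa)=\ell\pi K/K'$ turns \eqref{defT} into \eqref{law}.

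The last lemma of this section says that equally spaced points are extremal. The final step of its proof is the usual convexity argument for points on a circle \cite{FT}.

\begin{lemma}\label{lem:equal}
Let $X>0$, $x_1,\dots,x_n\in\R$, $d=X/n$, and $H(x)=\sum_{j=1}^nH_X(x-x_j)$. Then
\[
\int_0^X\Phi(H(x))\,dx\le\int_0^X\Phi(H_d(x))\,dx=\frac\pi2\,nG(X/n).
\]
\end{lemma}

\begin{proof}
All integrals and convolutions are taken on the circle $\R/X\Z$. We have $\int H=\int H_d$ and
\[
\Phi(H)=\Phi'(0)H+\int_0^\infty\Phi''(t)(H-t)_+\,dt,\qquad\Phi''\le0 .
\]
So it suffices to prove $\int(H-t)_+\ge\int(H_d-t)_+$ for each $t>0$. The set $Y_0=\{H_d>t\}$ consists of $n$ arcs of some half-length $a\in(0,d/2]$, centred at the points $jd$. It is enough to find a set $Y$ of measure $2an$ with $\int_YH\ge\int_{Y_0}H_d$. If $a=d/2$, the whole circle will do. Assume that $a<d/2$.

Order the points and extend them by $x_{j+n}=x_j+X$. Let $(y_j)$, extended in the same way, minimize $\sum_{j=1}^n(y_j-x_j)^2$ subject to $y_{j+1}-y_j\ge2a$ for all $j$. Put $Y=\bigcup_j[y_j-a,y_j+a]$. The optimality conditions give an $n$-periodic sequence $\pi_j\ge0$ such that
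\[
x_j-y_j=\pi_j-\pi_{j-1},\qquad \pi_j=0\ \text{ unless }\ y_{j+1}-y_j=2a .
\]
If a component of $Y$ corresponds to the indices $i,\dots,i'$, then $\pi_{i-1}=\pi_{i'}=0$. Hence $y_i\le x_i\le\dots\le x_{i'}\le y_{i'}$.

Since $H_X$ is convex on $(0,X)$, the function $u=H_X*\mathbf 1_Y=\int H_X-H_X*\mathbf 1_{Y^c}$ is smooth and concave inside each component of $Y$. Summation by parts therefore gives
\[
\sum_{j=1}^n\big(u(y_j)-u(x_j)\big)\le\sum_{j=1}^nu'(x_j)(\pi_{j-1}-\pi_j)=\sum_{j=1}^n\pi_j\big(u'(x_{j+1})-u'(x_j)\big)\le0 .
\]
The function $v=H_X*\mathbf 1_{[-a,a]}$ is convex on $[2a,X-2a]$. For $1\le r<n$, the numbers $y_{j+r}-y_j$ lie in this interval and have mean $rd$. By Jensen's inequality,
\[
\int_YH=\sum_{j=1}^nu(x_j)\ge\sum_{j=1}^nu(y_j)=\sum_{r=0}^{n-1}\sum_{j=1}^nv(y_{j+r}-y_j)\ge n\sum_{r=0}^{n-1}v(rd)=\int_{Y_0}H_d .\qedhere
\]
\end{proof}

\section{The Algorithm and Its Convergence}\label{S:3}

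From now on, we consider the following class of problems. Each of them has a unique solution $x^*$.

\begin{assumption}\label{ass}
\begin{itemize}
\item[\textnormal{(A1)}] $A=\nu I+A_0$, where $\nu>0$ and $A_0$ is maximal monotone and $\varphi$-sectorial.
\item[\textnormal{(A2)}] $B\colon\HH\to\HH$ is $L$-Lipschitz and $\varphi$-sectorial.
\item[\textnormal{(A3)}] $\kappa=L/\nu\ge2$.
\end{itemize}
\end{assumption}

By Lemma~\ref{lem:basic}(ii), $A_0$ may be any convex subdifferential. So variational inequalities over arbitrary closed convex sets are included.

Let $\ell\ge3$ and $m=\ell-2$. The parameters involve two constants $M_0\ge2$ and $C_0\ge2\log(2M_0)$. They depend only on $\varphi$ and are fixed in Lemma~\ref{lem:freq} and Theorem~\ref{thm:upper}, respectively. Put
\begin{equation}\label{par1}
X=\log T_\ell(\kappa)+C_0,\qquad s_0=e^{-X},\qquad \varrho=e^{-\sigma}=\frac{1-s_0}{1+s_0},\qquad d=\frac Xm,
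\end{equation}
\begin{equation}\label{par2}
a_j=s_0e^{(j-1)d},\qquad b_j=a_je^{G(d)}\qquad(1\le j\le m).
\end{equation}
Then $0<\sigma\le1$, $\sigma\asymp s_0$, and $s_0=a_1<b_1<a_2<\dots<b_m<1$. Choose $M\in[M_0,2M_0]$ such that $b_0=1/M$ differs from $b_1,\dots,b_m$. Note that $M^2s_0\le1$. Define
\begin{equation}\label{par3}
f(s)=\frac{s+Ms_0}{1+Ms}\prod_{j=1}^m\frac{s+a_j}{s+b_j},\qquad \Psi(\zeta)=\frac{\nu}{f(s_0)}\,f\Big(\frac{1-\varrho\zeta}{1+\varrho\zeta}\Big),\qquad \rho_j=\varrho\,\frac{1-b_j}{1+b_j}.
\end{equation}
The function $\Psi$ is finite at infinity, its poles are simple and lie among the points $1/\rho_j$, and $\Psi(1)=\nu$. We shall see that $\Psi(0)>\nu$. A partial fraction expansion therefore defines $\lambda>0$ and real numbers $\beta_0,\dots,\beta_m$ by
\begin{equation}\label{par4}
\Psi(\zeta)=\nu+\frac{1-\zeta}\lambda\Big(1-\sum_{j=0}^m\frac{\beta_j\zeta}{1-\rho_j\zeta}\Big).
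\end{equation}

\begin{algorithm}[H]
\begin{description}
\item[Step 0.] Compute $\lambda$, $\beta_j$ and $\rho_j$ from \eqref{par1}--\eqref{par4}. Choose $x_0\in\HH$. Set $x_{-1}=x_0$, $v^0_0=\dots=v^m_0=\mathbf 0$ and $n:=0$.
\item[Step 1.] Form the two extrapolated points
\[
z_n=x_n+\sum_{j=0}^m\beta_jv_n^j,\qquad w_n=x_n+(x_n-x_{n-1}).
\]
\item[Step 2.] Compute $x_{n+1}=J^A_\lambda\big(z_n-\lambda B(w_n)\big)$.
\item[Step 3.] Update $v^j_{n+1}=\rho_jv^j_n+(x_{n+1}-x_n)$ for $0\le j\le m$. Increase $n$ by one and return to \textbf{Step~1}.
\end{description}
\caption{Forward--Backward Method with $\ell$ Inertial Steps}\label{alg}
\end{algorithm}

\begin{remark}
The state $(x_n,x_{n-1},v_n^0,\dots,v_n^m)$ has $\ell+1$ components, as Definition~\ref{def:method} requires. The vector $v_n^j$ remembers about $1/b_j$ iterations, so the inertial terms act on geometrically spaced time scales. Several damped velocities are also used in aggregated momentum \cite{Lucas}. Geometrically interlaced zeros and poles are a classical way to approximate a fractional derivative \cite{Oustaloup}. Here the ratio $b_j/a_j=e^{G(d)}$ is the largest one for which an infinite chain of such factors has phase at most $\psi$.
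\end{remark}

\subsection{An Inequality for Sectorial Operators}

For a gradient, proofs of acceleration rest on the chain rule for the potential. The next lemma is a substitute for that rule. It plays the role of a Zames--Falb multiplier \cite{ZF,LRP}. Its proof extends a curve to a half-plane, as in the extension technique for nonlocal operators \cite{CS,Kwasnicki}.

Let $E$ be a Euclidean space and $0<\sigma\le1$. We write $\hat u(\omega)=\int u(t)e^{-i\omega t}dt$ for functions and $\hat y(\omega)=\sum_ny_ne^{-in\omega}$ for sequences. A Fourier multiplier and its symbol are denoted by the same letter. For $B\colon E\to E$, put
\[
(\mathcal Bu)(t)=e^{\sigma t}B\big(e^{-\sigma t}u(t)\big),
\]
where $t\in\R$ for functions and $t\in\Z$ for sequences. Define
\[
\Pi(\omega)=\sqrt{\sigma^2+\omega^2\sin^2\varphi}+i\omega\cos\varphi,\qquad \delta=|\Pi(\omega)|=\sqrt{\sigma^2+\omega^2}.
\]

\begin{lemma}\label{lem:cont}
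Let $B\colon E\to E$ be Lipschitz and $\varphi$-sectorial, with $B(\mathbf 0)=\mathbf 0$. Then $\ip{\Pi u}{\mathcal Bu}_{L^2}\ge0$ for all $u\in H^1(\R;E)$.
\end{lemma}

\begin{proof}
By mollification, followed by subtraction of the value at $\mathbf 0$, we may assume that $B$ is smooth. By density, we may assume that $\hat u$ is smooth with compact support. Define $\tau(\omega)>0$ by $\tau\sin\varphi=\sigma\cos\varphi+\sqrt{\sigma^2+\omega^2\sin^2\varphi}$. Then
\begin{equation}\label{tau}
(\tau^2-\omega^2-\sigma^2)\sin\varphi=2\sigma\tau\cos\varphi,\qquad \tau\sin\varphi+(i\omega-\sigma)\cos\varphi=\Pi(\omega).
\end{equation}
For $t\in\R$ and $y\ge0$, put
\[
U(t,y)=\frac1{2\pi}\int_\R e^{(i\omega-\sigma)t-\tau(\omega)y}\,\hat u(\omega)\,d\omega,
\]
\[
P=e^{2\sigma t}(U_t\sin\varphi+U_y\cos\varphi),\qquad Q=e^{2\sigma t}(U_y\sin\varphi-U_t\cos\varphi).
\]
The first identity in \eqref{tau} gives $P_t+Q_y=0$. The second gives $-Q(t,0)=e^{\sigma t}(\Pi u)(t)$. The function $e^{\sigma t}U$ and its derivatives decay rapidly in $t$ and exponentially in $y$. So the divergence theorem applies and yields
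\[
\ip{\Pi u}{\mathcal Bu}_{L^2}=-\int_\R\ip{B(U)}{Q}\big|_{y=0}\,dt=\iint_{y>0}\big(\ip{DU_t}{P}+\ip{DU_y}{Q}\big)\,dt\,dy,
\]
where $D=B'(U)$. The last integrand equals
\[
e^{2\sigma t}\Big[\sin\varphi\,\big(\ip{DU_t}{U_t}+\ip{DU_y}{U_y}\big)+\cos\varphi\,\big(\ip{DU_t}{U_y}-\ip{DU_y}{U_t}\big)\Big],
\]
which is nonnegative by \eqref{sect}.
\end{proof}

To pass from curves to sequences without an error term, we define
\[
S(\omega)=\Pi(\omega)+\frac{\omega^2+\sigma^2}\varphi,\qquad \frac1{\Lambda(\omega)}=\sum_{j\in\Z}\frac1{S(\omega+2\pi j)}.
\]
The symbol $\Lambda$ is $2\pi$-periodic, and $\Lambda(-\omega)=\overline{\Lambda(\omega)}$.

\begin{lemma}\label{lem:disc}
\begin{enumerate}
\item For $0\le\omega\le\pi$,
\[
|\Lambda|\asymp\delta,\qquad -\varphi/2\le\arg\Lambda\le\psi,\qquad \psi-\arg\Lambda\le C(\delta+\sigma/\delta).
\]
\item If $B\colon E\to E$ is $L$-Lipschitz and $\varphi$-sectorial, with $B(\mathbf 0)=\mathbf 0$, then
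\[
\ip{\Lambda y}{\mathcal By}\ge\frac cL\,\|\Lambda^*\mathcal By\|^2,\qquad\forall y\in\ell^2(\Z;E).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On $\R$ we have $|\arg S|\le|\arg\Pi|\le\psi$. Also $\arg S(\omega)\ge0$, and $|\arg S(\omega+2\pi j)|\le\varphi/\pi$ for $j\ne0$. Thus all the numbers $S(\omega+2\pi j)$ have arguments in $[-\varphi/2,\psi]$, and so does $\Lambda$.

The terms with $j\ne0$ have total modulus at most $C$, and $|S(\omega)|\asymp\delta$. Hence $\cos\psi/|S(\omega)|\le1/|\Lambda|\le1/|S(\omega)|+C$, which gives $|\Lambda|\asymp\delta$. Moreover, $\Pi/\Lambda=(1+\overline\Pi/\varphi)^{-1}+O(\delta)=1+O(\delta)$ and $|\Pi-\omega e^{i\psi}|\le\sigma$. These two relations give the last inequality.

(ii) Let $g=\Lambda y$, and define $u$ by $\hat u=\hat g/S$ on $\R$. Since $|S|\ge\delta^2/\varphi$, we have $u\in H^1(\R;E)$ and $\hat u\in L^1$. Periodization gives
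\[
u(n)=\frac1{2\pi}\int_{-\pi}^\pi\frac{\hat g(\omega)}{\Lambda(\omega)}e^{in\omega}d\omega=y_n,\qquad n\in\Z .
\]
The function $v=\mathcal Bu$ belongs to $H^1(\R;E)$, and $v(n)=(\mathcal By)_n$. The distribution $Su$ is the sum of the point masses $g_n$ at the integers. Pairing it with $v$, we obtain
\[
\ip{\Lambda y}{\mathcal By}=\ip{\Pi u}{v}_{L^2}+\frac1\varphi\ip{u'-\sigma u}{v'-\sigma v}_{L^2}\ge\frac\vartheta\varphi\,\|v'-\sigma v\|_{L^2}^2 .
\]
Here we used Lemma~\ref{lem:cont}, and we applied Lemma~\ref{lem:basic}(i) to difference quotients along the curve $e^{-\sigma t}u(t)$. Finally,
\[
v(n)-e^\sigma v(n-1)=\int_{n-1}^ne^{\sigma(n-t)}(v'-\sigma v)\,dt,\qquad |1-e^{\sigma-i\omega}|\asymp\delta\asymp|\Lambda|\quad(|\omega|\le\pi).
\]
Therefore $\|\Lambda^*\mathcal By\|\le C\|v'-\sigma v\|_{L^2}$.
\end{proof}

\subsection{Linear Convergence}

\begin{lemma}\label{lem:freq}
There is a choice of $M_0$ for which the following hold, with constants independent of $C_0$. First, $\Psi(0)\ge ce^{C_0}L$. Second, for $|\omega|\le\pi$ and $\zeta=e^{\sigma-i\omega}$,
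\[
|\Psi(\zeta)|\le C\Psi(0),\qquad \re\big(\overline{\Lambda(\omega)}\,\Psi(\zeta)\big)\ge c\,\delta^4\,\Psi(0).
\]
\end{lemma}

\begin{proof}
Let $Y=\bigcup_{j=1}^m[\log a_j,\log b_j]\subset[-X,0]$. By symmetry and continuity, we may assume that $0<\omega<\pi$. Put $t=\tan(\omega/2)$, so that $\Psi(\zeta)/\Psi(0)=f(it)/f(1)$.

\smallskip
\noindent\textbf{Phase.} By \eqref{par3},
\[
\arg f(it)=\frac\pi2-\arctan\frac{Ms_0}t-\arctan(Mt)+\frac12\int_Y\sech(\log t-y)\,dy .
\]
The last term lies in $[0,\psi]$ by Lemma~\ref{lem:ell}(ii). Since $M^2s_0\le1$, the two arctangents sum to at most $\pi/2$. Hence $\arg f(it)-\arg\Lambda\ge-\psi$.

Put $\xi=\max\{t,s_0/t\}$. Then $\delta+\sigma/\delta\le C\xi$. So Lemma~\ref{lem:disc}(i) gives
\[
\psi-\arg\Lambda\le\min\{\pi/2-\varphi/2,\ C_1\xi\},
\]
where $C_1$ does not depend on $M$. Fix $M_0\ge2$ so large that $\arctan(M_0r)\ge\min\{\pi/2-\varphi/4,(C_1+1)r\}$ for all $r\ge0$. Then $\arg f(it)-\arg\Lambda\le\pi/2-\min\{\varphi/4,\xi\}$. Consequently,
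\begin{equation}\label{cos}
\cos\big(\arg f(it)-\arg\Lambda\big)\ge c\delta .
\end{equation}

\noindent\textbf{Modulus.} Each factor of $f$ has modulus at most $1$ at $it$ and at $1$. Since the $a_j$ and $b_j$ interlace,
\[
|f(it)|\ge\frac1M\Big|\frac{it+s_0}{it+1}\Big|^2\ge c\delta^2,\qquad f(1)\ge\frac1{2(1+M)} .
\]
Thus $c\delta^2\le|\Psi(\zeta)|/\Psi(0)\le C$. Together with \eqref{cos} and $|\Lambda|\asymp\delta$, this proves the second assertion.

\smallskip
\noindent\textbf{Gain.} The first factor of $f$ contributes at least $e^X/(1+M)^2$ to $f(1)/f(s_0)$. The logarithm of the contribution of the remaining factors is
\[
\int_Y\Big(\frac{e^y}{s_0+e^y}-\frac{e^y}{1+e^y}\Big)dy\ge mG(d)-\int_{-X}^0(s_0e^{-y}+e^y)\,dy\ge mG(d)-2 .
\]
Hence $\Psi(0)\ge c\nu e^{\Gamma_m(X)}$. By \eqref{Gamma} and \eqref{defT}, $\Gamma_m(X)\ge\log\kappa+C_0-2G_\infty$.
\end{proof}

\begin{theorem}\label{thm:upper}
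There is a choice of $C_0$ for which Algorithm~\ref{alg} has factor $\varrho\le1-c/T_\ell(\kappa)$ on the problems satisfying Assumption~\ref{ass}. With the initialization of Step~0 and $T=T_\ell(\kappa)$,
\[
\|x_n-x^*\|\le C\,T^5e^{-cn/T}\|x_0-x^*\|,\qquad\forall n\ge0 .
\]
\end{theorem}

\begin{proof}
\textbf{Reductions.} Replace $A$ by $A(\cdot+x^*)+B(x^*)$ and $B$ by $B(\cdot+x^*)-B(x^*)$. This only translates the iterates. So we may assume that $x^*=\mathbf 0$, $B(\mathbf 0)=\mathbf 0$ and $\mathbf 0\in A_0(\mathbf 0)$.

We may also assume that $A_0$ is Lipschitz. Indeed, the estimates below do not involve its Lipschitz constant. If $A_0$ is replaced by its Yosida approximations, the resolvents converge pointwise and are nonexpansive, so each iterate converges to the original one.

Take any initial state and any $N\ge1$. Let $E$ be spanned by the initial vectors and $x_1,\dots,x_N$. Let $\mathcal A$ and $\mathcal B$ be the operators on $\ell^2(\Z;E)$ associated as above with $P_EA_0|_E$ and $P_EB|_E$. Write $\zeta$ for the multiplier $e^{\sigma-i\omega}$, so that $(\zeta y)_n=e^\sigma y_{n-1}$. Since $\Psi$ is holomorphic for $|\zeta|\le e^\sigma$, the value $(\Psi(\zeta)y)_n$ depends only on the $y_j$ with $j\le n$.

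\smallskip
\noindent\textbf{A test sequence.} Put $y_n=\mathbf 0$ for $n\le0$ and $y_n=e^{\sigma n}x_n$ for $1\le n\le N$. By Lemma~\ref{lem:disc}(i), $\re\Lambda\ge c\sigma$. So the compression of $\Lambda$ to the indices $n>N$ is invertible, and we can extend $y$ to an element of $\ell^2(\Z;E)$ such that
\begin{equation}\label{ext}
(\Lambda y)_n=\mathbf 0,\qquad\forall n>N .
\end{equation}
Define
\[
q=(1-\zeta)^2y,\qquad r=\Psi(\zeta)y+\mathcal Ay+\mathcal B(y-q).
\]
Clearly $r_n=\mathbf 0$ for $n\le0$. Step~2 of the algorithm says that
\[
\lambda^{-1}(x_n-z_{n-1})+\nu x_n+A_0(x_n)+B(2x_{n-1}-x_{n-2})=\mathbf 0,\qquad n\ge1 .
\]
Comparison with \eqref{par4} shows that, for $1\le n\le N$, the vector $r_n$ consists only of terms caused by the initial state. These terms are of two kinds. The first is a linear combination of the initial vectors, whose coefficients decay geometrically because $e^\sigma\rho_j<1$. The second occurs only for $n=1,2$. It is a difference of two values of $B$, of norm at most $CL(\|x_0\|+\|x_{-1}\|)$. Hence
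\[
\Big(\sum_{n\le N}\|r_n\|^2\Big)^{1/2}\le R,
\]
where $R$ is independent of $N$ and $A_0$.

For the initialization of Step~0, the terms of the first kind are obtained by applying $-\Psi(\zeta)$ to the sequence equal to $e^{\sigma n}x_0$ for $n\le0$ and to $\mathbf 0$ for $n>0$. In that case Lemma~\ref{lem:freq} allows $R=C\Psi(0)\sigma^{-1/2}\|x_0\|$.

\smallskip
\noindent\textbf{The estimate.} Put $g=\mathcal B(y-q)$. By Lemma~\ref{lem:disc}(ii), we have $\ip{\Lambda y}{\mathcal Ay}\ge0$ and
\[
\ip{\Lambda y}{g}=\ip{\Lambda(y-q)}{g}+\ip{q}{\Lambda^*g}\ge\frac cL\|\Lambda^*g\|^2-\|q\|\,\|\Lambda^*g\|\ge-CL\|q\|^2 .
\]
Since $|1-\zeta|\le C\delta$, Lemma~\ref{lem:freq} and Parseval's identity give
\[
\ip{\Lambda y}{r}\ge\frac1{2\pi}\int_{-\pi}^\pi\big(c\Psi(0)-CL\big)\,\delta^4\,\|\hat y(\omega)\|^2d\omega .
\]
We now fix $C_0$ so large that $\Psi(0)\ge L$ and the bracket is at least $c\Psi(0)/2$. Then, by \eqref{ext},
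\[
c\sigma^4\Psi(0)\|y\|^2\le\ip{\Lambda y}{r}\le CR\|y\| .
\]
Thus $e^{\sigma N}\|x_N\|\le\|y\|\le C\sigma^{-4}R/\Psi(0)$ for every $N$. Because $\rho_j<e^{-\sigma}$, the vectors $v^j_N$ are also $O(e^{-\sigma N})$. Finally, $\sigma\asymp s_0\asymp1/T$. This completes the proof.
\end{proof}

\section{Lower Bounds}\label{S:4}

\subsection{A Schwarz Lemma for Rational Functions}

The Schwarz--Pick lemma bounds the left-hand side of \eqref{schwarz} by $(2-2\varphi/\pi)X$. We show that a bound on the degree gives more. The proof uses Bode's relation between gain and phase \cite{Bode}. It compares a quotient $V(-\omega)/V(\omega)$ with a product having real zeros, as in Newman's work on rational approximation \cite{Newman}.

\begin{theorem}\label{thm:schwarz}
Let $f$ be a real rational function of degree at most $n$, where $n\ge1$. Suppose that $f$ is finite and takes no value in $-\Sigma$ on the closed right half-plane, including the point at infinity. Then, for all $X>0$,
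\begin{equation}\label{schwarz}
\Big|\log\frac{f(1)}{f(e^{-X})}\Big|\le X+nG(X/n)=\Gamma_n(X).
\end{equation}
\end{theorem}

\begin{proof}
The function $1/f$ satisfies the same hypotheses, so we may drop the absolute value. Let $\Theta(x)=\arg f(ie^x)$. Then $\Theta$ is continuous, $|\Theta|<\pi-\varphi$, and $\Theta(\pm\infty)=0$.

\smallskip
\noindent\textbf{Claim.} There are $x_1,\dots,x_n\in\R$ such that
\begin{equation}\label{claim}
\Theta(x)\le\frac\pi2+\Phi\Big(\sum_{j=1}^nh(x-x_j)\Big),\qquad\forall x\in\R .
\end{equation}

Only the set $O=\{\Theta>\pi/2\}$ matters. It is a finite union of bounded open intervals, and we may assume that it is nonempty. Write $f=f_1/f_2$ with coprime real polynomials, and put $P(s)=f_1(s)f_2(-s)$. For real $\omega$, the expression $V(\omega)=\im(e^{i\varphi}P(i\omega))$ is a real polynomial of degree at most $2n$, and
\begin{equation}\label{V}
V(\pm e^x)=|P(ie^x)|\,\sin\big(\varphi\pm\Theta(x)\big).
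\end{equation}
Let $x\in O$ and $\theta=\Theta(x)-\pi/2\in(0,\psi)$. With $z$ running over the roots of $V$, counted with multiplicity, \eqref{V} gives
\begin{equation}\label{roots}
\log\frac{\sin(\psi+\theta)}{\sin(\psi-\theta)}=\log\Big|\frac{V(-e^x)}{V(e^x)}\Big|=\sum_z\log\Big|\frac{e^x+z}{e^x-z}\Big|\le\sum_{\re z>0}h(x-\log|z|).
\end{equation}
We show that, on $O$, the last sum is at most $2\sum_{j=1}^nh(x-x_j)$ for suitable points $x_j$.

Nonreal roots come in conjugate pairs, and each pair gives one point $x_j$. By \eqref{V}, a positive root $z$ satisfies $\Theta(\log z)=-\varphi$. So $\log z$ lies in a component $J$ of $\R\setminus O$. Since $V(e^x)$ is positive near both ends of $J$, the number of positive roots belonging to $J$ is even, say $2r$. There are two cases.

If $J$ is a half-line with endpoint $a$, these roots contribute at most $2r\,h(x-a)$ on $O$. This requires $r$ points.

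If $J=[a,b]$ and $r>0$, the convexity of $h$ bounds their contribution on $O$ by $\alpha h(x-a)+(2r-\alpha)h(x-b)$, where $\alpha\in[0,2r]$ does not depend on $x$. Rounding both coefficients up to even integers requires at most $r+1$ points. On $J$ the function $\Theta$ falls from $\pi/2$ to $-\varphi$ and rises to $\pi/2$ again. So it takes the value $\varphi$ at two points of $J$. By \eqref{V}, these give two negative roots of $V$, which do not appear in the last sum of \eqref{roots}.

Thus each point $x_j$ is accounted for by two roots of $V$, and no root is used twice. Hence at most $n$ points are needed, and we add arbitrary points if there are fewer. The left-hand side of \eqref{roots} equals $2\operatorname{artanh}(\tan\theta/\tan\psi)$, so the claim follows.

\smallskip
Cauchy's formula for $\log f$ in the right half-plane gives
\[
\log f(s)=\log f(\infty)-\frac2\pi\int_\R\frac{e^{2x}}{e^{2x}+s^2}\,\Theta(x)\,dx,\qquad s>0 .
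\]
With $\chi(x)=1/(1+e^{-2x})$ and $W(x)=\chi(x+X)-\chi(x)$, it follows that
\[
\log\frac{f(1)}{f(e^{-X})}=\frac2\pi\int_\R W(x)\Theta(x)\,dx,\qquad W\ge0,\qquad\sum_{j\in\Z}W(x+jX)=1 .
\]
In \eqref{claim} we may replace $h$ by the larger function $H_X$, which makes the bound $X$-periodic. Therefore
\[
\log\frac{f(1)}{f(e^{-X})}\le X+\frac2\pi\int_0^X\Phi\Big(\sum_{j=1}^nH_X(x-x_j)\Big)dx ,
\]
and Lemma~\ref{lem:equal} completes the proof.
\end{proof}

\subsection{Stationary Methods}

We pass from iterations to analytic functions as in the gain margin approach of \cite{UPS}. Define the lens
\[
\mathcal L(L)=\{0\}\cup\{z\ne0: L/z\in1+\Sigma\}\ \subset\ \{z\in\Sigma:|z|\le L\}.
\]

\begin{lemma}\label{lem:matrix}
Let $\mathsf M\in\R^{n\times n}$, $\mathsf b,\mathsf c\in\R^n$, and $\mathsf M_z=\mathsf M+z\mathsf b\mathsf c^\top$. Let $\nu,L>0$. Suppose that $1$ is an eigenvalue of $\mathsf M_{-\nu}$, and that $\mathsf M_z$ has spectral radius at most $\varrho<1$ for all $z\in\mathcal L(L)$. Then
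\[
\log\Big(1+\frac L\nu\Big)\le\Gamma_n\Big(\log\frac{1+\varrho}{1-\varrho}\Big).
\]
\end{lemma}

\begin{proof}
Let $\varrho<\varrho'<1$. The real rational function $R(\zeta)=-\zeta\mathsf c^\top(I-\zeta\mathsf M)^{-1}\mathsf b$ has degree at most $n$ and has no pole in the disc $|\zeta|\le1/\varrho'$. It satisfies
\[
\det(I-\zeta\mathsf M_z)=\det(I-\zeta\mathsf M)\,\big(1+zR(\zeta)\big).
\]
Hence $R(1)=1/\nu$. Moreover, on this disc $1+LR(\zeta)\ne1-L/z$ for all nonzero $z\in\mathcal L(L)$, that is, $1+LR(\zeta)\notin-\Sigma$. Define $f(s)=1+LR(\zeta)$, where $s=(1-\varrho'\zeta)/(1+\varrho'\zeta)$. Then $f(1)=1$ and $f\big(\frac{1-\varrho'}{1+\varrho'}\big)=1+L/\nu$. Apply Theorem~\ref{thm:schwarz} and let $\varrho'\downarrow\varrho$.
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose that a stationary method with $\ell\ge0$ inertial steps has factor $\varrho$ on the affine problems satisfying Assumption~\ref{ass}. Then
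\[
1-\varrho\le\frac{2\cot^2(\varphi/2)}{T_\ell(\kappa)} .
\]
\end{theorem}

\begin{proof}
Identify a plane of $\HH$ with $\mathbb C$. Take $A=\nu I$ and $B(x)=zx-1$ on this plane, where $z\in\mathcal L(L)$. Extend $B$ to $\HH$ by composing with the orthogonal projection onto the plane. Assumption~\ref{ass} holds.

Every resolvent of $A$ is a multiple of the identity. So, on the plane, the method takes the form
\[
\mathbf x_{n+1}=\mathsf M\mathbf x_n+\mathsf b\,B(\mathsf c^\top\mathbf x_n)=\mathsf M_z\mathbf x_n-\mathsf b,
\]
with real $\mathsf M,\mathsf b,\mathsf c$ of size $\ell+1$ that do not depend on $z$. Hence $\mathsf M_z$ has spectral radius at most $\varrho$.

Let $\mathsf v=-\nu(I-\mathsf M)^{-1}\mathsf b$. The limit state satisfies $\mathbf x^*=-\mathsf vB(w)/\nu$, where $w=\mathsf c^\top\mathbf x^*$. For $z=0$ the solution is $1/\nu$, so the first component of $\mathsf v$ is $1$. For $z=L$ we then get $B(w)=-\nu x^*=B(x^*)$. Hence $w=x^*\ne0$ and $\mathbf x^*=\mathsf vx^*$. Thus $\mathsf c^\top\mathsf v=1$, which gives $\mathsf M_{-\nu}\mathsf v=\mathsf v$.

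Put $X=\log\frac{1+\varrho}{1-\varrho}$. Lemma~\ref{lem:matrix} and \eqref{Gamma} give $\log\kappa\le\Gamma_{\ell+1}(X)\le\Gamma_\ell(X+G_\infty)$. By \eqref{defT}, this means $T_\ell(\kappa)\le e^{X+G_\infty}$.
\end{proof}

\subsection{Projection--Contraction Methods}

The scheme \eqref{UAA} is not covered by Definition~\ref{def:method}, because it evaluates $B$ twice and $\eta_n$ depends on the iterates. Consider its extension to $\ell$ inertial steps:
\begin{equation}\label{ellPCM}
z_n=x_n+\sum_{j=1}^\ell\beta_jv_n^j,\qquad w_n=x_n+\sum_{j=1}^\ell\theta_jv_n^j,\qquad x_{n+1}=(1-\alpha)z_n+\alpha u_n .
\end{equation}
Here each $v^j_{n+1}$ is a fixed real linear combination of $v_n^1,\dots,v_n^\ell$ and $x_{n+1}-x_n$. The numbers $\alpha,\beta_j,\theta_j$ are arbitrary reals. The state is $(x_n,v_n^1,\dots,v_n^\ell)$, and the factor is defined as before.

\begin{theorem}\label{thm:pcm}
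Let $u_n$ in \eqref{ellPCM} be given by the projection--contraction step \eqref{PCM}, or by Tseng's step, with a constant $\lambda\in(0,1/L]$. If \eqref{ellPCM} has factor $\varrho$ on the linear problems satisfying Assumption~\ref{ass}, then $1-\varrho\le C/T_\ell(\kappa)$.
\end{theorem}

\begin{proof}
Put $L'=L\sin\varphi/24$. If $\nu>L'$, then $T_\ell(\kappa)\le\kappa\le C$ and there is nothing to prove. So let $\nu\le L'$.

On $\mathbb C$, take $A=\nu I$ and $B(x)=\mu x$, where $\mu\in\Sigma$ and $|\mu|\le L/2$. Then
\[
w_n-y_n=\frac{\lambda(\nu+\mu)}{1+\lambda\nu}\,w_n,\qquad d_n=(1-\lambda\mu)(w_n-y_n),\qquad \eta_n(1-\lambda\mu)=1-\frac{i\lambda\im\mu}{1-\lambda\bar\mu},
\]
where the last identity applies when $w_n\ne0$. Hence
\begin{equation}\label{pcmlin}
w_n-u_n=\frac{\gamma\lambda}{1+\lambda\nu}\big(\nu+\mu-\varepsilon(\mu)\big)w_n,\qquad|\varepsilon(\mu)|\le\frac{2|\mu|\,|\nu+\mu|}L,
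\end{equation}
where $\varepsilon$ is continuous. For Tseng's step, \eqref{pcmlin} holds with $\gamma=1$ and $\varepsilon(\mu)=\lambda\mu(\nu+\mu)$.

Let $z\in\mathcal L(L')$. Then $z\in|z|^2/L'+\Sigma$. So the closed disc $\Delta$ with centre $\nu+z$ and radius $(\nu+|z|^2/L')\sin\varphi$ lies in $\Sigma$. On $\Delta$ we have $|\mu|\le2(\nu+|z|)\le L/2$ and
\[
|\varepsilon(\mu)|\le\frac{12(\nu+|z|)^2}L\le\Big(\nu+\frac{|z|^2}{L'}\Big)\sin\varphi .
\]
By Brouwer's theorem, there is $\mu\in\Delta$ with $\mu=\nu+z+\varepsilon(\mu)$. For this $\mu$, the bracket in \eqref{pcmlin} equals $2\nu+z$.

On this problem, \eqref{ellPCM} is therefore a linear iteration with a matrix $\mathsf M+z\mathsf b\mathsf c^\top$, where $\mathsf M,\mathsf b,\mathsf c$ are real and independent of $z$. The value $z=-2\nu$ corresponds to $u_n=w_n$, and then the state $(1,0,\dots,0)$ is fixed. So Lemma~\ref{lem:matrix} applies with $2\nu$ and $L'$ in place of $\nu$ and $L$. Together with \eqref{Gamma}, it gives $\log\kappa\le\Gamma_\ell\big(\log\frac{1+\varrho}{1-\varrho}+C\big)$, and \eqref{defT} completes the proof.
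\end{proof}

\section{The Optimal Rate and Examples}\label{S:5}

Let $\varrho_\ell$ be the infimum of the factors of all stationary methods with $\ell$ inertial steps on the problems satisfying Assumption~\ref{ass}. Put $p=\pi/(2\pi-2\varphi)$.

\begin{theorem}\label{thm:main}
For all $\ell\ge0$ and $\kappa\ge2$, with constants depending only on $\varphi$,
\begin{equation}\label{main}
\frac1{1-\varrho_\ell}\asymp T_\ell(\kappa).
\end{equation}
Moreover, $T_\ell(\kappa)\ge\max\{\kappa\tan^{2\ell}(\varphi/2),\ \kappa^p\}$, and the following hold as $\kappa\to\infty$.
\begin{enumerate}
\item If $\ell$ is fixed, then $T_\ell(\kappa)\sim\kappa\tan^{2\ell}(\varphi/2)$.
\item $T_\ell(\kappa)=\kappa^{1-o(1)}$ if and only if $\ell/\log\kappa\to0$. Likewise, $T_\ell(\kappa)=\kappa^{p+o(1)}$ if and only if $\ell/\log\kappa\to\infty$.
\item $T_\ell(\kappa)=O(\kappa^p)$ if and only if
\[
\ell\ge\frac{\log\kappa\,\big(\log\log\kappa-O(1)\big)}{2\pi(\pi-\varphi)} .
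\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $X=\log T_\ell(\kappa)$. For $\ell\ge1$, we have $\log\kappa=X+\ell G(X/\ell)$. So the two lower bounds on $T_\ell(\kappa)$ and assertion (i) follow from Lemma~\ref{lem:ell}(i). They are trivial for $\ell=0$.

Theorem~\ref{thm:lower} gives one half of \eqref{main}, and Theorem~\ref{thm:upper} gives the other half for $\ell\ge3$. For $\ell\le2$ we have $T_\ell(\kappa)\asymp\kappa$. In this case the plain forward--backward method with $\lambda=\vartheta$ suffices, since by Lemma~\ref{lem:basic}(i) it is a contraction with constant $1/(1+\vartheta\nu)$.

For (ii), we use \eqref{law}. The ratio $\ell/\log\kappa$ tends to $0$ exactly when $k\to1$, and to $\infty$ exactly when $k\to0$. These are exactly the cases $F/K\to0$ and $F/K\to2\psi/\pi$.

For (iii), note that $1/p=1+2\psi/\pi$. Lemma~\ref{lem:ell}(i) gives
\begin{equation}\label{defect}
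Y/p-\Gamma_\ell(Y)\asymp Ye^{-\pi^2\ell/Y},\qquad\forall Y>0 .
\end{equation}
If $X=p\log\kappa+O(1)$, then \eqref{defect} with $Y=X$ gives $\pi^2\ell\ge X(\log X-O(1))$, which is the stated condition. Conversely, under that condition, \eqref{defect} with $Y=p\log\kappa$ gives $\Gamma_\ell(Y)\ge\log\kappa-O(1)$. Hence $X\le Y+O(1)$ by \eqref{Gamma}.
\end{proof}

\subsection{Example: Cyclically Monotone Operators}

Let $A_0$ and $B$ be $N$-cyclically monotone, with $N\ge3$. By Lemma~\ref{lem:basic}(ii), the upper bound holds with $\varphi=\pi/N$. A planar rotation through an angle of at most $\pi/N$ is $N$-cyclically monotone \cite{Asplund,Bartz}. So the test problems of Section~\ref{S:4} belong to this smaller class, and Theorem~\ref{thm:main} holds for it as well.

For $N=3$, fixed $\ell$ and large $\kappa$, the optimal number of iterations per digit is of order $\kappa/3^{\ell}$. The limiting order $\kappa^{3/4}$ is reached with about $\frac3{4\pi^2}\log\kappa\,\log\log\kappa$ inertial steps, and not with substantially fewer.

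\subsection{Example: Elastic Net with a Nonsymmetric Response}

Let $Q$ be a nonzero bounded linear operator. Let $B_0$ be of class $C^1$, $\nu_0$-strongly monotone and $L_0$-Lipschitz, with $\nu_0<L_0$. For a proper closed convex function $g$, consider
\[
\mathbf 0\in\nu x+\partial g(x)+Q^*B_0(Qx).
\]
When $g$ is a multiple of $\|\cdot\|_1$, this is the elastic net problem treated in \cite{UAA}, with the least-squares residual replaced by a response that need not have a potential.

The numerical range of each $B_0'(y)$ lies in $\{z:\re z\ge\nu_0,\ |z|\le L_0\}$. Hence $B=Q^*B_0(Q\,\cdot)$ is $\varphi$-sectorial with $\cos\varphi=\nu_0/L_0$, however ill-conditioned $Q$ is. Theorem~\ref{thm:upper} applies with $L=L_0\|Q\|^2$ whenever $L\ge2\nu$. The gain per inertial step in Theorem~\ref{thm:main}(i) is then $\cot^2(\varphi/2)=(L_0+\nu_0)/(L_0-\nu_0)$.

\section{Conclusion}\label{S:6}

We determined the optimal $R$-linear rate of stationary splitting methods on sectorial inclusions, as a function of the condition number and of the number of inertial steps. The rate is the same, up to constants, for nonlinear set-valued problems as for planar affine ones. Additional inertial steps give a gain that is exponential in their number until it saturates. But at any positive angle, a number of them proportional to $\log\kappa$ is needed before the exponent of $\kappa$ improves. Projection--contraction corrections do not avoid this limitation.

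Two restrictions remain. First, the lower bounds concern constant parameters. They say nothing about adaptive stepsize rules, such as the one in \cite{UAA}, or about schedules that vary with $n$. Second, the upper bound assumes that $A-\nu I$ is sectorial. We do not know whether \eqref{law} can be attained when $A$ is an arbitrary maximal strongly monotone operator.

\end{document}
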